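\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Warp}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmin}{argmin}

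\title{The Minimal Number of Synergistic Potential Functions\\ for Fully Actuated Tracking on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many potential functions synergistic hybrid feedback needs when the reference may be any point of a closed connected manifold $M$. The plants are fully actuated. The lower bounds apply to all hybrid controllers whose only memory is a finite logic variable that cannot jump infinitely often at one instant. We obtain three results. (1)~The least number of modes is two if the Euler characteristic $\chi(M)$ is zero, or if $M$ is nonorientable and $\chi(M)$ is even. Otherwise it is three. Centrally synergistic families attain it. (2)~Among controllers with $C^1$ feedback laws, the same number is optimal for global exponential tracking by mechanical systems, for references with a given speed bound. (3)~Let the configuration manifold have dimension $n\ge2$ and depend, together with the target, on a parameter in a closed $m$-manifold. Then $N\ge2$ potential functions suffice exactly when there are $N$ continuous parameter-dependent vector fields, one of them radial near the target, with no common zero off the target. In particular $\lfloor m/n\rfloor+2$ always suffice, and this bound is sharp.
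\end{abstract}

\section{Introduction}

Attitudes, pointing directions and the shapes of many linkages evolve on closed manifolds. No such manifold is contractible, so continuous feedback cannot make one of its points globally asymptotically stable~\cite{Bhat2000}. Geometric tracking controllers based on a single error function~\cite{Bullo1999,Welde2024} therefore work at best almost globally. A logic variable with hysteresis removes the obstruction~\cite{Mayhew2011,Sanfelice2021}. The number of values of this variable measures the memory of the controller and the cost of its switching test.

\emph{Methodology.} Synergistic hybrid feedback switches among the gradients of several potential functions. At an undesired critical point of any one of them, another must have a lower value. Such synergistic potential functions (SPFs) have been built on $\SO$~\cite{Mayhew2011b,Mayhew2013a,Berkane2017} and on spheres~\cite{MayhewSphere,Casau2019}, often by composing one potential with several diffeomorphisms, a technique known as warping. A family is \emph{central} if each member vanishes at the target. Tong, Ding, Fang and Cheng~\cite{Tong2024} made the size of the family the design objective. They constructed two central SPFs on the unit quaternions that are consistent under a change of sign, and two is the minimum. For a general closed manifold, Ochoa and Poveda~\cite{Ochoa2022} take the existence of a finite warped family as an assumption. Montgomery and Sanfelice~\cite{Montgomery} stabilize a \emph{fixed} point of any closed connected manifold with two modes, namely the gradient of a Morse function and a field that pushes the state off its unstable equilibria.

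\emph{Motivation.} In tracking, the target is an input to the controller, and one family has to serve all targets. On a Lie group this costs nothing, since a design for the identity can be translated. Elsewhere a design for one target need not extend continuously to the others. Casau, Cunha, Sanfelice and Silvestre~\cite{Casau2020} achieve global tracking on manifolds by switching among the charts of an atlas, so their number of modes is tied to the atlas. Welde and Kumar~\cite{Welde2024} lift the reference to a symmetry group, and point out that on $\Sphere^2$ no lift depends continuously on the current reference alone. In the related problem of motion planning, the number of continuous rules required is unbounded over manifolds~\cite{Farber2003}. Three questions arise. Is the size of the smallest family bounded? When does the count of two in~\cite{Tong2024} persist? Can a controller that is not synergistic use fewer modes?

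\emph{Contribution.} We answer these questions for fully actuated plants and for nonchattering controllers whose only memory is the logic variable (Definition~\ref{def:controller}). Firstly, on a closed connected manifold $M$ of positive dimension, the least number of modes that stabilizes every reference is
\begin{equation}\label{eq:count}
N(M)=\begin{cases}
2 & \text{if $M$ is orientable and $\chi(M)=0$},\\
2 & \text{if $M$ is nonorientable and $\chi(M)$ is even},\\
3 & \text{otherwise},
\end{cases}
\end{equation}
and central SPFs attain it (Theorem~\ref{thm:count}). Secondly, $N(M)$ is also the least number of $C^1$ feedback laws with which a mechanical system can track all references of a given maximal speed globally and exponentially (Theorem~\ref{thm:tracking}). Thirdly, we allow both the manifold and the target to depend on a measured parameter. In dimension at least two and for $N\ge2$, we show that $N$ modes suffice exactly when $N$ vector fields can avoid a common zero off the target, one of them being radial near it (Theorem~\ref{thm:main}). Requiring gradients, synergism, centrality or warping then costs no additional mode.

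The proofs adapt several known devices. Replacing vector fields by gradients one at a time is the Gromov--Eliashberg removal of singularities~\cite[Section~2.1]{Gromov1986}. Excluding local minima by a condition on the Laplacian comes from harmonic path planning~\cite{Connolly1990}. The rapid oscillations in Proposition~\ref{prop:corrugation} are in the spirit of convex integration and wrinkling~\cite{Gromov1986,EM1997}. Their purpose, a coherent choice of descent directions, resembles that of Igusa's framed functions~\cite{Igusa1987}, but here no local minimum may be created.

Section~\ref{sec:prelim} formulates the problems. Section~\ref{sec:SHF} recalls synergistic feedback and proves a necessary condition for arbitrary controllers. Section~\ref{sec:main} proves the converse, computes the minimal number and designs the tracking controller. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

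\section{Preliminaries and Problem Formulation}\label{sec:prelim}

This section fixes the plants, the class of controllers and the two minimization problems.

\subsection{Notations}

Smooth means $C^\infty$, and a closed manifold is compact and has no boundary. Throughout, $\pi:E\to B$ is a smooth fiber bundle over a closed manifold $B$ of dimension $m\ge0$. Its fibers are closed connected manifolds of dimension $n\ge1$. A smooth section $\sigma:B\to E$ is given, and $\A\coloneqq\sigma(B)$.

Let $\V\coloneqq\ker\dd\pi$ be the bundle of vectors tangent to the fibers, with a fixed smooth metric. A \emph{field} is a section of $\V$. For functions on $E$, the differential, the gradient, the Hessian and the Laplacian $\Delta=\operatorname{tr}\Hess$ are taken \emph{along the fibers}, and so are critical points.

Let $\rho(z)$ be the distance from $z$ to $\sigma(\pi(z))$ within its fiber, and put $E_a\coloneqq\{\rho\ge a\}$. Fix $\rho_0>0$ below the injectivity radii of all fibers. On $\{\rho<\rho_0\}$ define the radial field
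\[
\nu\coloneqq\grad(\rho^2/2).
\]
On this set we use the normal coordinate $\xi=\exp_{\sigma(b)}^{-1}(z)\in\V_{\sigma(b)}$, where $b=\pi(z)$. In this coordinate $\rho=|\xi|$ and $\nu=\xi$.

\subsection{Systems With a Measured Parameter}

A point $b\in B$ is a constant parameter known to the controller. The fiber over $b$ is the configuration manifold, and $\sigma(b)$ is the target. We consider the kinematic and the mechanical plant
\begin{subequations}
\begin{align}
\dot z&=u, \label{eq:kin}\\
\dot z&=v,\qquad \nabla_t v=u, \label{eq:mech}
\end{align}
\end{subequations}
where $u,v\in\V_z$ and $\nabla_t$ is the Levi-Civita derivative in the fiber. A fully actuated mechanical system takes the form~\eqref{eq:mech} once its known forces are cancelled.

The principal case is the \emph{reference bundle} of a closed connected Riemannian manifold $M$:
\begin{equation}\label{eq:refbundle}
E=M\times M,\qquad \pi(x,r)=r,\qquad \sigma(r)=(r,r).
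\end{equation}
Here $x$ is the configuration, $r$ is the reference, $\V_{(x,r)}=T_xM$, and $\A$ is the diagonal.

\subsection{Hybrid Controllers}

Solutions of hybrid systems are understood as in~\cite{Goebel2012}. Where both flowing and jumping are allowed, either choice gives a solution.

\begin{defn}\label{def:controller}
Let $\Q=\{1,\dots,N\}$, and let $y$ denote the plant state, $z$ or $(z,v)$. An \emph{$N$-mode controller} has the form
\[
u=\kappa_q(y),\quad \dot q=0\quad\text{for } y\in\mc F_q,\qquad\qquad q^+\in G_q(y)\quad\text{for } y\in\mc J_q .
\]
For each $q\in\Q$, the sets $\mc F_q$ and $\mc J_q$ are closed and cover the state space, the law $\kappa_q$ is continuous on $\mc F_q$, and $\emptyset\ne G_q(y)\subset\Q$ for $y\in\mc J_q$. The controller is \emph{nonchattering} if no closed-loop solution jumps infinitely often at one instant.
\end{defn}

For plant~\eqref{eq:kin}, the set $\A\times\Q$ is \emph{uniformly globally asymptotically stable} (UGAS) if maximal solutions are complete and there is $\beta\in\mc{KL}$ such that $\rho(z(t,j))\le\beta(\rho(z(0,0)),t+j)$ along every solution.

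\subsection{Problem Formulation}

\begin{prob}\label{prob:kin}
For plant~\eqref{eq:kin}, find a nonchattering controller that makes $\A\times\Q$ UGAS, and determine the least possible number of modes.
\end{prob}

This number is denoted $N(E,\sigma)$, and $N(M)$ for the reference bundle.

For moving references we use a transport map, as in~\cite{Bullo1999}. Fix a smooth family of linear maps $\tau(x,r):T_rM\to T_xM$ that, near the diagonal, is parallel transport along the minimizing geodesic. A cutoff function provides one. The velocity error is $e\coloneqq\dot x-\tau\dot r$.

\begin{prob}\label{prob:track}
Let $L\ge0$ and consider $\nabla_t\dot x=u$ on $M$. Find a nonchattering controller with $C^1$ laws, whose data depend on $y=(x,\dot x,r,\dot r,\nabla_t\dot r)$, with the following property. There are $c_0,\lambda>0$ such that, for every smooth reference with $|\dot r|\le L$, every maximal solution exists for all $t\ge0$ and satisfies
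\begin{equation}\label{eq:GES}
\rho(t)+|e(t)|\le c_0\exp(-\lambda t)\,\bigl(\rho(0)+|e(0)|\bigr).
\end{equation}
Determine the least possible number of modes.
\end{prob}

\begin{rem}
Definition~\ref{def:controller} imposes no Lyapunov or gradient structure. It does exclude clocks and continuous controller states, such as a lift of the reference to a group.
\end{rem}

\section{Synergistic Hybrid Feedback}\label{sec:SHF}

We first recall how SPFs solve Problem~\ref{prob:kin}. We then derive a condition that every solution must satisfy, whether or not it is synergistic.

\subsection{Synergistic Potential Functions}

For $C^1$ functions $U_q:E\to\R_{\ge0}$, $q\in\Q$, put
\[
\mu(z,q)\coloneqq U_q(z)-\min_{p\in\Q}U_p(z),\qquad \mc B\coloneqq\{(z,q):U_q(z)=0\},
\]
and let $\Crit U\coloneqq\{(z,q):\grad U_q(z)=0\}$.

\begin{defn}[cf.~\cite{Mayhew2013a,Sanfelice2021,Tong2024}]
The family $U$ is \emph{synergistic with gap exceeding $\delta>0$} if the projection of $\mc B$ to $E$ equals $\A$, and $\mu>\delta$ on $\bigl(\Crit U\cup(\A\times\Q)\bigr)\setminus\mc B$. It is \emph{central} if $\mc B=\A\times\Q$.
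\end{defn}

\subsection{Hybrid Feedback and Closed-loop Stability}

A synergistic family defines the switching mechanism
\begin{equation}\label{eq:switch}
\mc F_q=\{\mu(\cdot,q)\le\delta\},\qquad \mc J_q=\{\mu(\cdot,q)\ge\delta\},\qquad G_q(z)=\argmin_{p}U_p(z).
\end{equation}
The next fact is standard, and the parameter plays no role in it.

\begin{prop}\label{prop:standard}
With~\eqref{eq:switch}, the laws $\kappa_q=-\grad U_q$ form a nonchattering controller that makes $\A\times\Q$ UGAS for plant~\eqref{eq:kin}.
\end{prop}

\begin{proof}
We follow~\cite[Section~3.3]{Tong2024}. The closed loop satisfies the hybrid basic conditions on the compact space $E\times\Q$, and maximal solutions are complete. After a jump $\mu=0$, so there is no chattering. The function $U_q(z)$ has negative derivative along flows outside $\mc B$ and drops by at least $\delta$ at jumps. Hence $\mc B$ is UGAS. The compact set $\A\times\Q$ contains $\mc B$. It is forward invariant, because its other points lie outside the flow set and jump into $\mc B$. It is therefore UGAS by~\cite[Proposition~7.5 and Theorem~7.12]{Goebel2012}.
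\end{proof}

\subsection{A Necessary Condition}

\begin{defn}\label{def:formal}
A \emph{formal family of size $N$} consists of continuous fields $s_1,\dots,s_N$ on $E$ that have no common zero outside $\A$ and satisfy $s_1=\nu$ near $\A$.
\end{defn}

The fields $s_2,\dots,s_N$ can be cut off near $\A$. Thus a formal family exists if and only if the following holds.
\begin{equation}\label{eq:extension}
\parbox{0.82\textwidth}{For some $a\in(0,\rho_0)$, the section $(\nu,0,\dots,0)$ of $\V^{\oplus N}$ over $\partial E_a$ extends over $E_a$ without zeros.}
\end{equation}

\begin{thm}\label{thm:necessary}
Suppose that an $N$-mode controller meets the requirements of Problem~\ref{prob:kin} or, for the reference bundle, those of Problem~\ref{prob:track}. Then $N\ge2$ and a formal family of size $N$ exists.
\end{thm}

\begin{proof}
In the second case we use only constant references, so the plant is~\eqref{eq:mech}. In the kinematic case put $O_q\coloneqq E\setminus\mc J_q$ and $f_q\coloneqq\kappa_q$. In the mechanical case put $O_q\coloneqq\{z:(z,0)\notin\mc J_q\}$ and $f_q\coloneqq\kappa_q(\cdot,0)$. We establish four statements.

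\emph{(S1) The open sets $O_q$ cover $E$, and $f_q\ne0$ on $O_q\setminus\A$.}

A state in all jump sets gives a chattering solution. A zero of $f_q$ in $O_q\setminus\A$ gives a constant solution off the target. This proves (S1).

Take a partition of unity $\alpha_q'$ subordinate to this cover. Put $\bar\alpha_q\coloneqq\alpha'_q\circ\sigma$ and $B_q\coloneqq\supp\bar\alpha_q$. Choose $a_1<\rho_0/2$ with $\{\rho\le2a_1\}\cap\pi^{-1}(B_q)\subset O_q$ for all $q$. Interpolating between $\bar\alpha_q\circ\pi$ and $\alpha_q'$ gives a partition of unity $\alpha_q$, still subordinate to the cover, with $\alpha_q=\bar\alpha_q\circ\pi$ on $\{\rho\le a_1\}$.

\emph{(S2) For all small $a>0$, the field $f_q$ is homotopic to $-\nu$ through nowhere zero fields on $S_q\coloneqq\{\rho=a\}\cap\pi^{-1}(B_q)$.}

In the kinematic case we use a parametrized form of a classical homotopy~\cite{KZ1984,Kvalheim2022}. A solution of $\dot z=f_q(z)$ starting in $S_q$ solves the closed loop as long as $\rho\le a_1$. By UGAS, if $a$ is small, all such solutions satisfy $\rho\le a_1/2$ for $t\ge0$, and $\rho\le a/2$ for all $t$ beyond some $T>0$. Let $\tilde f$ be a smooth field with flow $\Phi$. If $\tilde f$ is uniformly close enough to $f_q$ on $\{\rho\le a_1\}\cap\pi^{-1}(B_q)$, the Arzel\`a--Ascoli theorem gives, for all $z\in S_q$,
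\[
\rho(\Phi_tz)<a_1\quad(0\le t\le2T),\qquad \rho(\Phi_tz)<a\quad(T\le t\le2T).
\]
Then $\Phi_tz\ne z$ for $0<t\le T$, since some multiple of $t$ lies in $[T,2T]$. In normal coordinates, join $f_q$ linearly to $\tilde f$. Continue through $(\Phi_t\xi-\xi)/t$ for $0<t\le T$, and then through $(s\Phi_T\xi-\xi)/T$ as $s$ goes from $1$ to $0$. None of these fields vanishes on $S_q$, and the last is $-\nu/T$.

In the mechanical case let $b\in B_q$. By~\eqref{eq:GES}, $(\sigma(b),0)$ is an exponentially stable equilibrium of mode $q$ in its fiber. Its linearization
\[
\Lambda_0=\begin{bmatrix}0&I\\-K&-D\end{bmatrix}
\]
is therefore Hurwitz~\cite[Corollary~4.3]{Khalil2002}. Here $K$ and $D$ are endomorphisms of $\V_{\sigma(b)}$ that depend continuously on $b$, and $f_q=-K\xi+o(|\xi|)$ uniformly in $b\in B_q$. Let $\Lambda_1$ be the same matrix with $K=D=I$. For $i=0,1$ let $\Gamma_i>0$ solve $\Lambda_i\Gamma_i+\Gamma_i\Lambda_i^\top=-I$. Using the usual convex parametrization of stabilizing gains~\cite{Boyd1994}, put
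\[
\Gamma_t\coloneqq(1-t)\Gamma_0+t\Gamma_1,\qquad \Lambda_t\coloneqq\bigl((1-t)\Lambda_0\Gamma_0+t\Lambda_1\Gamma_1\bigr)\Gamma_t^{-1}.
\]
Then $\Lambda_t\Gamma_t+\Gamma_t\Lambda_t^\top=-I$, so $\Lambda_t$ is Hurwitz. Its first block row is $[0\ \ I]$, so its lower left block $-K_t$ is invertible. The path $K_t$ joins $K$ to $I$ and is continuous in $(t,b)$. For small $a$, the linear homotopy from $f_q$ to $-K\xi$, followed by $-K_t\xi$, proves (S2).

\emph{(S3) A formal family of size $N$ exists.}

By (S1), the section $(-\alpha_qf_q)_{q\in\Q}$ of $\V^{\oplus N}$ is continuous and has no zero on $E_a$. Apply (S2) in each component. On $\partial E_a$ this deforms the section, without zeros, to $(\alpha_q\nu)_{q\in\Q}$. A linear homotopy, again without zeros, leads on to $(\nu,0,\dots,0)$. Inserting these homotopies in a collar of $\partial E_a$ gives~\eqref{eq:extension}.

\emph{(S4) $N\ge2$.}

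If $N=1$, the jump set is empty. In the kinematic case, the approximation used in (S2) yields a smooth flow whose time-$T$ map sends a whole fiber into a small ball. No diffeomorphism does this. In the mechanical case a $C^1$ vector field on $TM$ would have a globally asymptotically stable equilibrium, which is impossible by~\cite{Bhat2000}.
\end{proof}

\subsection{Discussion}

A formal family lacks almost every property of a synergistic one.
\begin{enumerate}[(i)]
\item Its fields need not be gradients and may have arbitrary recurrent motions. For example, $\RP^2$ with a fixed target has a formal family of size one, since $\chi(\RP^2)=1$. It has no one-mode controller.
\item Synergism compares values. In particular, $\min_qU_q$ has no local minimum in a fiber other than the target.
\item The potential to be warped must itself be designed. Even on $\SO$, the two-member candidate of~\cite{Tong2024} fails when its weight matrix has a repeated eigenvalue.
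\end{enumerate}
The next section shows that none of these points is an obstruction when $n\ge2$ and $N\ge2$.

\section{Main Results}\label{sec:main}

We first give a sufficient condition for warping to produce central SPFs. We then turn any formal family into data satisfying this condition. The count and the tracking controller follow.

\subsection{SPFs Candidate}

A \emph{basic potential} is a smooth function $P:E\to\R_{\ge0}$ that is positive outside $\A$ and equals $\rho^2/2$ near $\A$. Its set of undesired critical points
\[
C_P\coloneqq\{z\in E\setminus\A:\grad P(z)=0\}
\]
is compact, and $\Hess P$ is positive definite near $\A$. A \emph{warped family} has the form
\begin{equation}\label{eq:candidate}
U_q=P\circ\Warp_q,\qquad q\in\Q,
\end{equation}
where $P$ is a basic potential and each $\Warp_q$ is a smooth diffeomorphism of $E$ that preserves every fiber and is the identity near $\A$.

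\begin{lem}\label{lem:warp}
Let $P$ be a basic potential and let $Y_2,\dots,Y_N$ be smooth fields. Suppose that at each point of $C_P$ we have $\Hess P(Y_j,Y_j)<0$ for some $j$. Then there is a centrally synergistic warped family of size $N$.
\end{lem}

\begin{proof}
Choose smooth $\theta_j:E\to[0,1]$, supported in $\{\Hess P(Y_j,Y_j)<0\}$, with $\sum_{j\ge2}\theta_j>0$ on $C_P$. They vanish near $\A$. Let $\Warp_j$ be the time-$\varepsilon$ flow of $\theta_jY_j$, and put $\theta_1=0$ and $\Warp_1=\mathrm{id}$.

Let $\Phi^j$ be the flow of $Y_j$. Uniformly for $y$ in the compact set $C_P\cap\supp\theta_j$,
\[
P(\Phi^j_ty)=P(y)+\tfrac12t^2\Hess P(Y_j,Y_j)(y)+O(|t|^3).
\]
If $\theta_j(y)>0$, then $\Warp_j^{\pm1}y=\Phi^j_ty$ for some $t$ with $0<|t|\le\varepsilon$. Hence, for small $\varepsilon>0$,
\begin{equation}\label{eq:lower}
P(\Warp_j^{\pm1}y)<P(y)\quad\text{whenever } y\in C_P \text{ and } \theta_j(y)>0.
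\end{equation}

Each $U_q$ vanishes exactly on $\A$. Its other critical points are $z=\Warp_q^{-1}y$ with $y\in C_P$, and there $U_q(z)=P(y)$. If $\theta_q(y)>0$, then $U_1(z)=P(\Warp_q^{-1}y)<U_q(z)$ by~\eqref{eq:lower}. If $\theta_q(y)=0$, then $z=y$, and any $j$ with $\theta_j(y)>0$ gives $U_j(z)=P(\Warp_jy)<U_q(z)$. So $\mu$ is positive on the compact set $\Crit U\setminus\mc B$, and exceeds some $\delta>0$ there.
\end{proof}

\subsection{Central Synergism}

\begin{thm}\label{thm:main}
Let $n\ge2$ and $N\ge2$. The following are equivalent:
\begin{enumerate}[1)]
\item A nonchattering $N$-mode controller makes $\A\times\Q$ UGAS for plant~\eqref{eq:kin};
\item There is a synergistic family of size $N$;
\item There is a centrally synergistic warped family of size $N$;
\item There is a formal family of size $N$.
\end{enumerate}
\end{thm}

The implication 3)$\Rightarrow$2) is trivial, 2)$\Rightarrow$1) is Proposition~\ref{prop:standard}, and 1)$\Rightarrow$4) is Theorem~\ref{thm:necessary}. The remaining implication takes two propositions.

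Call a compact subset of $E$ \emph{thin} if its intersection with each fiber has only finitely many nonisolated points. Closed subsets of thin sets are thin, and a thin set meets each fiber in a countable set. The next lemma is proved in Appendix~\ref{app:thin}.

\begin{lem}\label{lem:thin}
The following hold.
\begin{enumerate}[1)]
\item Every continuous field can be uniformly approximated by smooth fields with thin zero sets. Every smooth function on $E$ can be $C^2$-approximated by smooth functions with thin critical sets.
\item If $K$ is thin and the smooth field $s$ has no zero on $K$, there is a smooth function $\psi$ with $\dd\psi(s)>0$ on $K$.
\item Let $n\ge2$ and $a>0$. If $K$ is thin and the continuous field $s$ has no zero on $K$, there is a smooth function $w$ with $\dd w(s)>0$ on $K$ and $\Delta w<0$ on $E_a$.
\end{enumerate}
\end{lem}

The first proposition replaces the formal family by gradients, the first of which comes from a potential without undesired local minima.

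\begin{prop}\label{prop:gradients}
Let $n,N\ge2$ and suppose that a formal family of size $N$ exists. Then there are a basic potential $P$ and smooth functions $\psi_2,\dots,\psi_N$ such that, at each point of $C_P$, the form $\Hess P$ has a negative eigenvalue and $\dd\psi_j\ne0$ for some $j$.
\end{prop}

\begin{proof}
Choose $a>0$ with $3a<\rho_0$ and $s_1=\nu$ on $\{\rho\le3a\}$. By item 1) of Lemma~\ref{lem:thin}, we may assume that $s_2,\dots,s_N$ are smooth and that $s_2$ has a thin zero set. A small enough approximation creates no common zero on the compact set $E_a$. Then
\[
\Sigma\coloneqq\{z\in E_{2a}:s_2(z)=\dots=s_N(z)=0\}
\]
is thin, and $s_1\ne0$ on $\Sigma$. Item 3) gives $w$ with $\Delta w<0$ on $E_{2a}$ and $\dd w(s_1)>0$ on $\Sigma$. After multiplication by a cutoff that equals $1$ near $E_{2a}$, we also have $w=0$ on $\{\rho\le a\}$.

Let $c$ bound $|\Delta\rho|$ on $\{2a\le\rho\le3a\}$. Choose a smooth $\varphi:[0,\infty)\to\R$ such that
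\begin{itemize}
\item $\varphi(t)=t^2/2$ on $[0,a]$, $\varphi'>0$ on $(0,3a)$, and $\varphi$ is constant on $[3a,\infty)$;
\item $\varphi'(t)=\exp\bigl(-ct-1/(3a-t)\bigr)$ on $[2a,3a)$.
\end{itemize}
Then $\varphi(\rho)$ is smooth on $E$. Its Laplacian $\varphi''+\varphi'\Delta\rho$ is nonpositive on $E_{2a}$. For small $\varepsilon>0$, the function $P\coloneqq\varphi(\rho)+\varepsilon w$ is a basic potential and satisfies
\begin{equation}\label{eq:three}
\dd P\ne0\ \text{ on }\{a\le\rho\le2a\},\qquad \Delta P<0\ \text{ on }E_{2a},\qquad \dd P(s_1)>0\ \text{ on }\Sigma .
\end{equation}
The last inequality holds because $s_1=\nu$ wherever $\varphi'(\rho)\ne0$.

Conditions~\eqref{eq:three} are open in the $C^2$ topology. Take a small perturbation of $P$ from item 1) of Lemma~\ref{lem:thin}, multiply it by the cutoff used above, and add it to $P$. The new $P$ is a basic potential and still satisfies~\eqref{eq:three}. Since $C_P\subset E_{2a}$, the set $C_P$ is now thin.

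On $C_P$ the Hessian has negative trace, hence a negative eigenvalue. Also $C_P\cap\Sigma=\emptyset$. We can therefore write $C_P=K_2\cup\dots\cup K_N$ with $K_j$ compact and $s_j\ne0$ on $K_j$. Item 2) of Lemma~\ref{lem:thin} gives $\psi_j$ with $\dd\psi_j\ne0$ on $K_j$.
\end{proof}

Every point of $C_P$ now has a direction of negative curvature, but $N-1$ fields may be too few to supply such directions everywhere. The second proposition repairs this by adding ripples along the level sets of $\psi_j$. Across the broad crests of the ripples, a direction transverse to these level sets becomes negative. Each narrow trough receives its own locally defined negative direction, tangent to the level sets. Different troughs are disjoint, so the local choices never have to agree.

\begin{prop}\label{prop:corrugation}
If $P$ and $\psi_2,\dots,\psi_N$ are as in Proposition~\ref{prop:gradients}, then some basic potential and smooth fields $Y_2,\dots,Y_N$ satisfy the hypothesis of Lemma~\ref{lem:warp}.
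\end{prop}

\begin{proof}
For $k=1,\dots,N$, consider the following assertion.
\begin{quote}
$(\mathrm I_k)$ There are a basic potential $P$ and smooth fields $Y_j$, $2\le j\le k$, such that at each point of $C_P$:
\begin{enumerate}[(a)]
\item $\Hess P$ has a negative eigenvalue;
\item $\Hess P(Y_j,Y_j)<0$ for some $j\le k$, or $\dd\psi_j\ne0$ for some $j>k$.
\end{enumerate}
\end{quote}
We are given $(\mathrm I_1)$ and need $(\mathrm I_N)$. Assume $(\mathrm I_{k-1})$, and write $H\coloneqq\Hess P$ and $\psi\coloneqq\psi_k$. Let $G\subset E$ be the open set where $H(Y_j,Y_j)<0$ for some $j<k$ or $\dd\psi_j\ne0$ for some $j>k$. Then $K\coloneqq C_P\setminus G$ is compact, and $\dd\psi\ne0$ on $K$. Let $\Omega\subset E$ be the open set where $\dd\psi\ne0$ and $H$ is negative on some vector of $\ker\dd\psi$. It misses a neighborhood of $\A$.

\emph{(S1) There are a smooth field $X$ and a smooth function $h\ge0$ with $\supp h\subset\Omega$ such that the form $H'\coloneqq H-h\,\dd\psi\otimes\dd\psi$ satisfies $H'(X,X)<0$ on $K$.}

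At a point of $K\setminus\Omega$, the form $H$ is positive semidefinite on $\ker\dd\psi$. So $v\mapsto H(v,v)$ is convex on the affine hyperplane $\dd\psi(v)=1$. By (a), it takes a negative value on this hyperplane.

Near each $z\in K$ choose a smooth local field $X_z$ with $\dd\psi(X_z)=1$. If $z\in\Omega$, take its domain inside $\Omega$. Otherwise, choose it with $H(X_z,X_z)<0$ on its domain. Glue these fields by a partition of unity near $K$, and extend the result $X$ to $E$. Then $\dd\psi(X)=1$ on $K$. At a point of $K\setminus\Omega$ only fields of the second kind contribute, so $H(X,X)<0$ there by convexity. Thus the compact set $\{z\in K:H(X,X)\ge0\}$ lies in $\Omega$. Taking $h>H(X,X)$ on this set proves (S1).

\emph{(S2) There are finitely many open sets $O_i$ covering $\supp h$, and smooth fields $\ell_i$ on $O_i$, such that $\dd\psi(\ell_i)=0$ and $H(\ell_i,\ell_i)<0$ on $O_i$, and $H'$ is negative on the whole segment from $\ell_i$ to $X$ at each point of $O_i\cap K$.}

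Let $z\in\supp h$. Since $z\in\Omega$, there is a field $\ell$ near $z$ with the first two properties. If $z\notin K$, shrink its domain to miss $K$. If $z\in K$, choose the sign of $\ell$ so that $H'(\ell,X)\le0$ at $z$. As $H'(\ell,\ell)=H(\ell,\ell)<0$ and $H'(X,X)<0$, the form $H'$ is negative on the segment at $z$, and hence near $z$. Compactness gives (S2).

Write $h=\sum_ih_i$ with smooth $h_i\ge0$ supported in $O_i$. Choose smooth $\zeta_i:E\to[0,1]$, supported in $O_i$ and equal to $1$ on $\supp h_i$. On the circle $\R/\Z$ choose smooth functions $\beta_i\ge0$ of mean $1$, and smooth functions $\gamma_i$ with values in $[0,1]$, such that
\[
\gamma_i=1\text{ on }\supp\beta_i,\qquad \supp\gamma_i\cap\supp\gamma_{i'}=\emptyset\quad(i\ne i').
\]
For $t\in\R/\Z$ define
\[
H^t\coloneqq H'+\sum_ih_i\,\beta_i(t)\,\dd\psi\otimes\dd\psi,\qquad Y^t\coloneqq X+\sum_i\gamma_i(t)\,\zeta_i\,(\ell_i-X).
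\]

\emph{(S3) At each $(z,t)\in C_P\times\R/\Z$, conditions {\rm(a)} and {\rm(b)} of $(\mathrm I_k)$ hold with $H^t$ in place of $\Hess P$ and $Y^t$ in place of $Y_k$.}

Suppose first that $h_i(z)\beta_i(t)>0$ for some $i$. Then $Y^t=\ell_i$ at $z$. Since $\dd\psi(\ell_i)=0$, we get $H^t(Y^t,Y^t)=H(\ell_i,\ell_i)<0$, which gives both conditions.

Otherwise $H^t=H'\le H$ at $z$, so (a) holds. If $z\in G$, this inequality also gives (b). If $z\in K$, then $Y^t$ either equals $X$ or lies on the segment from $\ell_i$ to $X$ for some $i$ with $z\in O_i$. So $H^t(Y^t,Y^t)<0$ by (S1) or (S2).

\emph{(S4) Assertion $(\mathrm I_k)$ holds.}

Since $\beta_i-1$ has mean zero, there is a smooth periodic $F_i$ with $F_i''=\beta_i-1$. Put
\begin{equation}\label{eq:ripple}
P_\varepsilon\coloneqq P+\varepsilon^2\sum_ih_i\,F_i(\psi/\varepsilon),\qquad Y_k(z)\coloneqq Y^{\psi(z)/\varepsilon}(z).
\end{equation}
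Then $P_\varepsilon=P$ on a fixed neighborhood of $\A$, and $P_\varepsilon\to P$ in $C^1$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, $P_\varepsilon$ is a basic potential and $C_{P_\varepsilon}$ lies in any prescribed neighborhood of $C_P$. Differentiating~\eqref{eq:ripple} twice gives
\[
\Hess P_\varepsilon(z)=H^{\psi(z)/\varepsilon}(z)+O(\varepsilon)
\]
uniformly on $E$. The conditions in (S3) are open in the point $z$, the phase $t$ and the quadratic form, and $C_P\times\R/\Z$ is compact. Hence they hold for $\Hess P_\varepsilon$ and $Y_k$ at every point of $C_{P_\varepsilon}$ once $\varepsilon$ is small. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only 4)$\Rightarrow$3) remains. Apply Proposition~\ref{prop:gradients}, Proposition~\ref{prop:corrugation} and Lemma~\ref{lem:warp} in turn.
\end{proof}

\subsection{The Minimal Number}

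For $n\ge2$, Theorem~\ref{thm:main} reduces Problem~\ref{prob:kin} to the extension problem~\eqref{eq:extension}. We now solve the latter for the reference bundle.

\begin{thm}\label{thm:count}
For every closed connected manifold $M$ of dimension $n\ge1$, the number $N(M)$ is given by~\eqref{eq:count}. It is attained by a centrally synergistic warped family on $M\times M$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:necessary} gives $N(M)\ge2$. If $n=1$, then $M$ is a circle and $\chi(M)=0$. Take a basic potential that depends only on the angle $x-r$ and whose only undesired critical angle is a nondegenerate maximum. Lemma~\ref{lem:warp} applies with $N=2$ and $Y_2$ a unit field. From now on let $n\ge2$.

\emph{(S1) A formal family of size three exists.}

Choose vector fields $Z,Z'$ on $M$ with nondegenerate zeros. Their zero sets are finite, so after moving $Z'$ by a diffeomorphism we may assume that they are disjoint. Take for $s_1$ any field equal to $\nu$ near $\A$, and put $s_2(x,r)=Z(x)$ and $s_3(x,r)=Z'(x)$.

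\emph{(S2) A formal family of size two exists if and only if $\chi(M)$ vanishes in $\mathbb G$, where $\mathbb G=\Z$ for orientable $M$ and $\mathbb G=\Z/2$ otherwise.}

Fix any $a\in(0,\rho_0)$. The diagonal has codimension $n\ge2$, so paths and loops in $M\times M$ can be pushed off it. Hence the $2n$-manifold $E_a$ is connected, and it is orientable exactly when $M\times M$ is, that is, when $M$ is. The bundle $\V\oplus\V$ has rank $2n$. It is oriented by using the same basis in both summands. By Proposition~\ref{prop:hopf}, the section $(\nu,0)$ on $\partial E_a$ extends over $E_a$ without zeros if and only if the count $o\in\mathbb G$ of the zeros of a generic extension vanishes.

To compute $o$, continue such an extension over $\{\rho\le a\}$ by $\bigl(\nu,\,\eta(\rho)Z(x)\bigr)$, where $\eta=1$ near $0$ and $\eta=0$ near $a$. The new zeros are the points $(x,x)$ with $Z(x)=0$. Use the same chart for $x$ and $r$. Then $\nu=x-r+O(|x-r|^2)$, and the Jacobian determinant at such a zero is
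\[
\det\begin{bmatrix}I&-I\\ DZ&0\end{bmatrix}=\det DZ .
\]
By the Poincar\'e--Hopf theorem, these zeros contribute $\chi(M)$. So a section of $\V\oplus\V$ over the closed manifold $M\times M$ has total count $o+\chi(M)$. The section $(Z(x),Z'(x))$ has no zeros, and the count does not depend on the section. Hence $o=-\chi(M)$ in $\mathbb G$, which proves (S2).

The theorem follows from (S1), (S2) and Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}\label{cor:parameters}
If $n\ge2$, then $N(E,\sigma)\le\lfloor m/n\rfloor+2$. For every $m\ge0$ and $n\ge2$, equality holds for some bundle with fiber $\Sphere^n$.
\end{cor}

\begin{proof}
For $N=\lfloor m/n\rfloor+2$, the rank $nN$ of $\V^{\oplus N}$ exceeds $\dim E=n+m$. A generic extension in~\eqref{eq:extension} thus has no zeros, and Theorem~\ref{thm:main} gives the bound.

For sharpness, let $W$ be the sum of $n$ copies of the tautological line bundle over $B=\RP^m$. Let $E$ be the unit sphere bundle of $W\oplus\R$, with $\sigma=(0,1)$. Stereographic projection identifies $E_a$ with a disk bundle of $W$, and $\V$ with $\pi^*W$. On the boundary, $\nu$ becomes a negative multiple of the position vector. The relative mod~2 Euler class of $(\V,\nu)$ is therefore the Thom class $\Theta$ of $W$. That of $\bigl(\V^{\oplus N},(\nu,0,\dots,0)\bigr)$ is $\Theta\smile\pi^*w_n(W)^{N-1}$.

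This class vanishes if~\eqref{eq:extension} holds. By the Thom isomorphism~\cite{Milnor1974}, $w_n(W)^{N-1}=\omega^{n(N-1)}$ is then zero in $H^*(\RP^m;\Z/2)=(\Z/2)[\omega]/(\omega^{m+1})$. So $n(N-1)>m$, that is, $N\ge\lfloor m/n\rfloor+2$.
\end{proof}

\begin{rem}
The case $m=0$ gives two central SPFs for a fixed target, the same number of modes as in~\cite{Montgomery}. The need for a third mode in~\eqref{eq:count} is caused entirely by the dependence on the reference.
\end{rem}

\subsection{Control Design for Problem~\ref{prob:track}}

Let $U$ be the family of Theorem~\ref{thm:count}, with gap exceeding $\delta$, and write $g_q\coloneqq\grad U_q$. We use the switching mechanism~\eqref{eq:switch} with $z=(x,r)$, and the laws
\begin{equation}\label{eq:tracking}
u=\nabla_t(\tau\dot r)-k_d\,(e+k_pg_q).
\end{equation}
The feedforward term is a smooth function of $(x,\dot x,r,\dot r,\nabla_t\dot r)$ and does not depend on $q$.

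\begin{thm}\label{thm:tracking}
Let $M$ be a closed connected Riemannian manifold of dimension $n\ge1$, and let $L\ge0$. The least number of modes in Problem~\ref{prob:track} is $N(M)$. It is attained by controller~\eqref{eq:switch},~\eqref{eq:tracking} if $k_p$, and then $k_d$, is large enough. Each solution of this closed loop jumps finitely many times.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:necessary}, any solution of Problem~\ref{prob:track} has $N\ge2$ modes and yields a formal family of size $N$. Hence $N\ge N(M)$, by Theorem~\ref{thm:main} if $n\ge2$, and because $N(M)=2$ if $n=1$. It remains to analyze~\eqref{eq:tracking}, under which
\begin{equation}\label{eq:edot}
\nabla_te=-k_d(e+k_pg_q).
\end{equation}

\emph{(S1) Bounds on the potentials.}

Substituting $\dot x=e+\tau\dot r$ gives, along flows,
\[
\dot U_q=\langle g_q,e\rangle+R_q\dot r,\qquad \nabla_tg_q=(\Hess U_q)\,e+S_q\dot r,
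\]
where the linear maps $R_q$ and $S_q$ depend smoothly on $(x,r)$. Near the diagonal $U_q=\rho^2/2$ and $\tau$ is parallel transport, so $R_q=0$ there by the first variation formula. On the diagonal $S_q=0$, since $x\equiv r$ gives $g_q\equiv0$ and $e\equiv0$. On the compact set $\mc F_q$, the function $|g_q|$ vanishes only on $\A$, and it equals $\rho$ near $\A$. Hence there is $c>0$ such that
\begin{equation}\label{eq:bounds}
\begin{aligned}
&|R_q|\le c|g_q|^2,\quad |S_q|\le c|g_q|,\quad U_q\le c|g_q|^2 &&\text{on }\mc F_q,\\
&|g_q|^2\le cU_q,\quad |g_q|\le c,\quad |\Hess U_q|\le c,\quad \rho^2/c\le U_q\le c\rho^2 &&\text{on }M\times M .
\end{aligned}
\end{equation}

\emph{(S2) A Lyapunov function decays exponentially along flows.}

Fix $k_p>8cL$ and put
\[
V\coloneqq U_q+\frac1{k_d}\Bigl(\frac{|e|^2}{2k_p}+\langle e,g_q\rangle\Bigr).
\]
Since $|\langle e,g_q\rangle|\le|e|^2/(4k_p)+ck_pU_q$, the choice $k_d\ge2ck_p$ gives
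\begin{equation}\label{eq:sandwich}
\frac12U_q+\frac{|e|^2}{4k_pk_d}\le V\le\frac32U_q+\frac{3|e|^2}{4k_pk_d}.
\end{equation}
By~\eqref{eq:edot} and~\eqref{eq:bounds}, along flows,
\begin{align*}
\dot V&=R_q\dot r-\frac{|e|^2}{k_p}-\langle e,g_q\rangle-k_p|g_q|^2+\frac1{k_d}\langle e,\nabla_tg_q\rangle\\
&\le-\frac{|e|^2}{2k_p}-\Bigl(\frac{k_p}2-cL\Bigr)|g_q|^2+\frac c{k_d}|e|\bigl(|e|+L|g_q|\bigr).
\end{align*}
For large $k_d$ this is at most $-|e|^2/(4k_p)-k_p|g_q|^2/4$. With~\eqref{eq:bounds} and~\eqref{eq:sandwich}, we obtain $\dot V\le-2\lambda_1V$ for some $\lambda_1>0$.

\emph{(S3) Estimate~\eqref{eq:GES} holds.}

Jumps do not change $e$. By~\eqref{eq:edot}, $\frac{\dd}{\dd t}|e|\le-\frac12k_d|e|$ whenever $|e|\ge2ck_p$. So $|e|$ decays exponentially until the solution enters the forward invariant set $\{|e|\le2ck_p\}$. During this first phase, $\rho\le\operatorname{diam}(M)\,|e|/(2ck_p)$.

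Inside the invariant set, a jump changes $V$ by at most
\[
-\delta+\frac{2c|e|}{k_d}\le-\delta+\frac{4c^2k_p}{k_d},
\]
which is negative for large $k_d$. By (S2), $V$ then decays exponentially in $t$. By~\eqref{eq:bounds} and~\eqref{eq:sandwich}, $V$ is comparable to $\rho^2+|e|^2$. Concatenating the two phases gives~\eqref{eq:GES}, with constants independent of the reference and of the initial state.

\emph{(S4) Maximal solutions exist for all $t\ge0$ and jump finitely many times.}

Along a solution, $\dot x$ and $\dot r$ are bounded, so there is no finite escape. Between consecutive jumps the Lipschitz function $\mu(\cdot,q)$ must rise from $0$ to $\delta$. The times between jumps therefore have a positive lower bound. In particular the controller is nonchattering, and maximal solutions exist for all $t\ge0$. By (S3), the solution eventually stays in a neighborhood of $\A$ where $\mu<\delta$, and no further jump occurs.
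\end{proof}

\begin{rem}
For the kinematic plant $\dot x=u$ no speed bound is needed. By~\eqref{eq:bounds}, the laws $u=\tau\dot r-(1+c|\dot r|)g_q$ give $\dot U_q\le-U_q/c$ along flows, for every $C^1$ reference.
\end{rem}

\section{Examples}\label{sec:examples}

The general construction does not give closed formulas. On spheres, an optimal family can be written down directly.

\begin{exmp}[Pointing directions]
By Theorem~\ref{thm:count}, $N(\Sphere^n)=2$ for odd $n$ and $N(\Sphere^n)=3$ for even $n$. In particular, no two-mode controller solves Problem~\ref{prob:kin} or Problem~\ref{prob:track} for all references on $\Sphere^2$.

Given smooth tangent vector fields $w_q$ on $\Sphere^n\subset\R^{n+1}$, define
\begin{equation}\label{eq:sphere}
U_q(x,r)\coloneqq\frac{2(1-x^\top r)}{2-2x^\top w_q(r)+|w_q(r)|^2(1-x^\top r)}.
\end{equation}
Let $\Pi(r)=I-rr^\top$. In the stereographic coordinate $y=\Pi(r)x/(1-x^\top r)$ on $\Sphere^n\setminus\{r\}$,
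\[
U_q=\frac2{1+|y-w_q(r)|^2}.
\]
The denominator in~\eqref{eq:sphere} is thus positive for $x\ne r$, and it equals $2$ at $x=r$. So $U_q$ is smooth and vanishes only on the diagonal. Its only undesired critical point is $y=w_q(r)$, where $U_q=2$ and $U_p=2/(1+|w_p-w_q|^2)$.

For odd $n$, take $w_1=-w_2=\frac12Jr$ with $J$ orthogonal and skew-symmetric. Then $\mu=1$ at the undesired critical points.

For even $n$, take $w_q=\Pi(r)a_q$, where $a_1,a_2,a_3$ are the vertices of an equilateral triangle of side $2$. If $l,l'$ are the two edges leaving $a_q$, the largest eigenvalue of $ll^\top+l'l'^\top$ is $6$. Hence $|\Pi(r)l|^2+|\Pi(r)l'|^2\ge8-6=2$. So $|w_p-w_q|\ge1$ for some $p$, and $\mu\ge1$ at the undesired critical points.

In both cases the family is centrally synergistic with gap exceeding any $\delta\in(0,1)$. Near the diagonal, $U_q$ is $\rho^2$ times a smooth positive function. The bounds~\eqref{eq:bounds} therefore remain valid, and~\eqref{eq:sphere} can be used in controller~\eqref{eq:tracking}.
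\end{exmp}

\begin{exmp}[Consistency]
Potentials on $\RP^n\times\RP^n$ are the same as potentials on $\Sphere^n\times\Sphere^n$ that ignore the sign of each argument. For odd $n$ we have $\chi(\RP^n)=0$, so two such potentials suffice. The case $n=3$ agrees with the count for unit quaternions in~\cite{Tong2024}. For even $n$ we have $\chi(\RP^n)=1$. Consistent tracking of an unoriented axis in three-dimensional space therefore requires three.
\end{exmp}

\begin{exmp}[Surfaces]
Among closed orientable surfaces, the torus needs two modes and every other surface needs three. A connected sum of $k$ projective planes has $\chi=2-k$. It needs two modes for even $k$ and three for odd $k$. For $k=4$, two modes thus suffice even though the surface carries no nowhere zero vector field, while its orientable double cover needs three.
\end{exmp}

\begin{exmp}[Comparison with motion planning]
A motion planner on the $n$-torus needs $n+1$ continuous rules, and one on an orientable surface of genus at least two needs five~\cite{Farber2003}. The corresponding numbers of modes are two and three. There is no conflict, because a feedback controller may switch many times during one motion.
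\end{exmp}

\section{Conclusion}\label{sec:conclusion}

For fully actuated systems on a closed connected manifold, three potential functions suffice for global tracking. Orientability and the Euler characteristic decide whether two are enough. In both problems considered, no nonchattering controller with finite logic memory uses fewer modes than centrally synergistic feedback. The general construction yields a positive synergy gap but no estimate of its size. How the best gap depends on the geometry and on the number of potentials remains open.

\appendix

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

\textbf{Item 1).} A continuous field can first be approximated by a smooth one. Embed $E$ in a Euclidean space. Polynomials of degree at most $3m+2$ realize arbitrary $2$-jets at any $m+1$ distinct points. Perturb a function by adding such a polynomial. Perturb a field by adding the orthogonal projection onto $\V$ of a vector of such polynomials. In either case let $\mc L$ be the finite-dimensional space of perturbations.

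The $(m+1)$-tuples of distinct points in a common fiber form a manifold $\mc E$ of dimension $m+(m+1)n$. In local bundle coordinates, record at each point of a tuple the value and the fiber derivative of the perturbed field. For a function, record its first and second fiber derivatives. This defines local submersions from $\mc E\times\mc L$ to $(\R^n\times\mc M)^{m+1}$, where $\mc M$ is the space of $n\times n$ matrices, or of symmetric ones in the case of a function.

The pairs formed by the zero vector and a singular matrix make up finitely many submanifolds of $\R^n\times\mc M$, of codimension at least $n+1$. So the subset of $\mc E\times\mc L$ on which all $m+1$ points are degenerate zeros is a countable union of submanifolds of codimension at least
\[
(m+1)(n+1)=\dim\mc E+1.
\]
Its projection to $\mc L$ has measure zero. For almost every perturbation, each fiber thus contains at most $m$ degenerate zeros. Nondegenerate zeros are isolated in their fiber, so the zero set is thin.

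\medskip
\textbf{Item 2).} This is the usual construction of an escape function, cf.~\cite[Section~6.4]{DH1972}. Let $\Phi$ be the flow of $s$, and let $z\in K$. The forward orbit of $z$ is an uncountable subset of one fiber, so $\Phi_Tz\notin K$ for some $T>0$. Choose a smooth $g\ge0$ with $g(z)>0$ and $\Phi_T(\supp g)\cap K=\emptyset$. Then $\psi_z\coloneqq\int_0^Tg\circ\Phi_{-t}\,\dd t$ satisfies
\[
\dd\psi_z(s)=g-g\circ\Phi_{-T}=g\quad\text{on }K.
\]
By compactness, a finite sum of such functions has the required property.

\medskip
\textbf{Item 3).} If a smooth function on $E$ satisfies both inequalities in one fiber, then by compactness it satisfies them in all nearby fibers. Both are preserved by convex combinations whose weights depend only on $\pi(z)$. By a partition of unity on $B$, it therefore suffices to treat a single fiber $F$. We write $K$ and $E_a$ for their intersections with $F$.

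Choose a smooth function on $F$ with integral zero that equals $-1$ on $E_a$. Since $F$ is closed and connected, it is the Laplacian of a smooth function $w$. Then $\Delta w<0$ on $E_a$. We adjust the slopes of $w$ one point at a time.

\emph{Claim. Let $z\in K$ and let $O$ be a neighborhood of $z$. A smooth change of $w$, supported in $O$, achieves $\dd w(s)>0$ at $z$ and keeps $\Delta w<0$ on $E_a$.}

For $y$ near $z$, let $\phi_y$ be the squared distance to $y$. We have $\Delta\phi_y=2n\ge4$ at $y$. Shrink $O$ to a ball about $z$ such that, for all $y\in O$, the function $\phi_y$ is smooth on $O$ and $\Delta\phi_y\ge3$ there. Let $\zeta$ be a cutoff supported in $O$ and equal to $1$ on a smaller ball $O'$ about $z$. For small $\eta>0$ put
\[
y\coloneqq\exp_z\bigl(\eta\,s(z)/|s(z)|\bigr),\qquad h_\eta\coloneqq-(\phi_y+\eta^2)^{1/4}.
\]
Using $|\grad\phi_y|^2=4\phi_y$, we find on $O$
\[
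\Delta h_\eta=-\frac14(\phi_y+\eta^2)^{-3/4}\Bigl(\Delta\phi_y-\frac{3\phi_y}{\phi_y+\eta^2}\Bigr)\le0 .
\]
Outside $O'$, the functions $\zeta h_\eta$ stay bounded in $C^2$ as $\eta\to0$. Hence there is $\varepsilon>0$, independent of small $\eta$, such that $\Delta(w+\varepsilon\zeta h_\eta)<0$ on $E_a$. At $z$,
\[
\dd h_\eta(s)=2^{-7/4}\eta^{-1/2}|s(z)|,
\]
which tends to infinity as $\eta\to0$. This proves the claim.

Apply the claim, with disjoint neighborhoods, at the finitely many nonisolated points of $K$. The set of points of $K$ where $\dd w(s)\le0$ is then compact and consists of isolated points of $K$, so it is finite. Apply the claim at each of them, with a neighborhood that contains no other point of $K$. The resulting $w$ satisfies both inequalities. \qed

\section{Analysis Tools}

The following classical statement is the top-dimensional case of obstruction theory for sphere bundles; see~\cite[Part~III]{Steenrod1951}. The count is the relative Euler class in $H^k(X,\partial X;\Z)$. This group is $\Z$ if $X$ is orientable and $\Z/2$ otherwise.

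\begin{prop}\label{prop:hopf}
Let $X$ be a compact connected manifold of dimension $k\ge2$, possibly with boundary. Let $s$ be a nowhere zero section over $\partial X$ of an oriented vector bundle of rank $k$ on $X$. Extend $s$ over $X$ with nondegenerate zeros. Count them with signs if $X$ is oriented, and modulo $2$ if $X$ is nonorientable. The count does not depend on the extension. It vanishes if and only if $s$ has an extension without zeros.
\end{prop}

\begin{thebibliography}{99}

\bibitem{Bhat2000}
S.~P. Bhat and D.~S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39(1):63--70, 2000.

\bibitem{Bullo1999}
F.~Bullo and R.~M. Murray. Tracking for fully actuated mechanical systems: a geometric framework. \emph{Automatica}, 35(1):17--34, 1999.

\bibitem{Welde2024}
J.~Welde and V.~Kumar. Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900, 2024.

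\bibitem{Mayhew2011}
C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel. Quaternion-based hybrid control for robust global attitude tracking. \emph{IEEE Transactions on Automatic Control}, 56(11):2555--2566, 2011.

\bibitem{Sanfelice2021}
R.~G. Sanfelice. \emph{Hybrid Feedback Control}. Princeton University Press, 2021.

\bibitem{Mayhew2011b}
C.~G. Mayhew and A.~R. Teel. Synergistic potential functions for hybrid control of rigid-body attitude. In \emph{Proceedings of the American Control Conference}, pages 875--880, 2011.

\bibitem{Mayhew2013a}
C.~G. Mayhew and A.~R. Teel. Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3). \emph{IEEE Transactions on Automatic Control}, 58(11):2730--2742, 2013.

\bibitem{Berkane2017}
S.~Berkane and A.~Tayebi. Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization. \emph{IEEE Transactions on Automatic Control}, 62(1):495--501, 2017.

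\bibitem{MayhewSphere}
C.~G. Mayhew and A.~R. Teel. Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies. \emph{Automatica}, 49(7):1945--1957, 2013.

\bibitem{Casau2019}
P.~Casau, C.~G. Mayhew, R.~G. Sanfelice, and C.~Silvestre. Robust global exponential stabilization on the $n$-dimensional sphere with applications to trajectory tracking for quadrotors. \emph{Automatica}, 110, 2019. arXiv:1910.02026.

\bibitem{Tong2024}
X.~Tong, Q.~Ding, H.~Fang, and S.~S. Cheng. Quaternion-based attitude stabilization using synergistic hybrid feedback with minimal potential functions. arXiv:2404.08326, 2024.

\bibitem{Ochoa2022}
D.~E. Ochoa and J.~I. Poveda. Model-free optimization on smooth compact manifolds: overcoming topological obstructions using zeroth-order hybrid dynamics. arXiv:2212.03321, 2022.

\bibitem{Montgomery}
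R.~Montgomery and R.~G. Sanfelice. Hybrid control, Morse theory and Ivan Kupka. NSF Public Access Repository, no.~10594194.

\bibitem{Casau2020}
P.~Casau, R.~Cunha, R.~G. Sanfelice, and C.~Silvestre. Hybrid control for robust and global tracking on smooth manifolds. \emph{IEEE Transactions on Automatic Control}, 65(5):1870--1885, 2020.

\bibitem{Farber2003}
M.~Farber. Topological complexity of motion planning. \emph{Discrete \& Computational Geometry}, 29(2):211--221, 2003.

\bibitem{Gromov1986}
M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{Connolly1990}
C.~I. Connolly, J.~B. Burns, and R.~Weiss. Path planning using Laplace's equation. In \emph{Proceedings of the IEEE International Conference on Robotics and Automation}, pages 2102--2106, 1990.

\bibitem{EM1997}
Y.~Eliashberg and N.~M. Mishachev. Wrinkling of smooth mappings and its applications.~I. \emph{Inventiones Mathematicae}, 130:345--369, 1997.

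\bibitem{Igusa1987}
K.~Igusa. The space of framed functions. \emph{Transactions of the American Mathematical Society}, 301(2):431--477, 1987.

\bibitem{Goebel2012}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel. \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{KZ1984}
M.~A. Krasnosel'ski\u{\i} and P.~P. Zabre\u{\i}ko. \emph{Geometrical Methods of Nonlinear Analysis}. Springer, 1984.

\bibitem{Kvalheim2022}
M.~D. Kvalheim. Obstructions to asymptotic stabilization. arXiv:2205.07840, 2022.

\bibitem{Khalil2002}
H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{Boyd1994}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{Milnor1974}
J.~W. Milnor and J.~D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

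\bibitem{DH1972}
J.~J. Duistermaat and L.~H\"ormander. Fourier integral operators.~II. \emph{Acta Mathematica}, 128:183--269, 1972.

\bibitem{Steenrod1951}
N.~Steenrod. \emph{The Topology of Fibre Bundles}. Princeton University Press, 1951.

\end{thebibliography}

\end{document}
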